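\documentclass[]{llncs}
\usepackage[T1]{fontenc}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{A Short Convergence Proof for Learning \texorpdfstring{\\}{ } Symbolic Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symbolic Reward Machines (SRMs) describe non-Markovian rewards by automata whose transitions test the raw state of the environment. Krug and Neider introduced the algorithm LSRM, which infers an SRM with an SMT solver during training. Their main theorem states that LSRM converges to an almost surely equivalent SRM if the given formulas are sufficient and all state-sequences are observed infinitely often.
We give a short, self-contained proof. One equivalence about a single step verifies both directions of the SMT encoding. Convergence then follows by counting, once all outputs that the target never produces are replaced by one symbol. The proof covers every state space and every choice of the solver, and it also bounds the number of counterexamples. For the variant with formula templates, it carries over to finite state spaces. On infinite ones, we prove pointwise convergence and show that an equivalent SRM need never be reached.
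\end{abstract}

\section{Introduction}
In many Reinforcement Learning (RL) tasks, the reward depends on what the agent has done earlier. A courier, for example, is paid at the destination only after picking up the parcel. Reward Machines (RMs) \cite{icarte} keep track of such dependencies with a finite automaton that reads labels supplied by the user. The Symbolic Reward Machines (SRMs) of Krug and Neider \cite{krug} replace the labels by formulas over the environment state. Their algorithm LSRM learns an SRM from the episodes whose rewards it has predicted incorrectly. Its main guarantee \cite[Theorem~2]{krug} is that LSRM with given formulas (LSRM-GF) converges to an SRM that is almost surely equivalent to the one in the environment.

However, the proof of this theorem is long. Most of it verifies the SMT encoding in two separate passes. The first builds a model from an SRM and checks four constraints, and the second builds an SRM from a model and checks four properties. The rest of the proof argues that a wrongly predicted trajectory is eventually repaired. It does not show that the repairs come to an end, which matters because LSRM discards its Q-values at every repair.

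We give a proof that rests on two observations. First, two of the constraints say that \emph{some} transition is enabled and that \emph{every} enabled transition is correct. For a deterministic machine, this is the definition of a correct step, so both passes reduce to one equivalence. Second, an output that the target never produces is wrong whatever its value. If we mask all such outputs by one symbol, only finitely many hypotheses remain, and none of them can occur twice. The resulting proof (Theorem~\ref{thm:gf}) uses no external result and shows that LSRM-GF stops changing its hypothesis. The statements after it are supplements on continuous distributions and on formula templates.

There is related work on the convergence of similar learners. The principle that a consistent learner exhausts a finite supply of wrong hypotheses is classical and goes back at least to Gold \cite{gold}. L\"oding et al.\ \cite{loeding} formulate it for learners that return a smallest hypothesis. It underlies the analysis of JIRP by Xu et al.\ \cite{xu}, on which LSRM is modeled, and that of subgoal automata by Furelos-Blanco et al.\ \cite[Theorem~7.1]{furelos}. Steps 1, 3, and 4 of our proof follow this pattern. The principle does not apply to LSRM as it stands: the solver may put any real number on a transition that no counterexample uses, so there are infinitely many hypotheses of each size.

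Furthermore, Corazza et al.\ \cite{corazza} deal with real outputs in the harder setting of noisy rewards, and their argument is the closest to ours. They group hypotheses by transition graph and distinguish two types of counterexamples, according to whether shifting the outputs repairs the hypothesis. Our masks refine this grouping just enough to make the distinction unnecessary for exact rewards. The algorithm and the encoding below are those of Krug and Neider \cite{krug}. Our contribution is only their analysis.

\section{Preliminaries}
In this section, we fix the notation for environments and recall SRMs.

\begin{definition}[MDP]
A Markov Decision Process $M=(S,s_I,A,P,R)$ has a possibly infinite set of states $S\subseteq\mathbb{R}^m$, an initial state $s_I$, a finite set of actions $A$, a distribution $P(s,a,\cdot)$ of the next state for all $s\in S$ and $a\in A$, and a function $R$ that maps histories to real rewards.
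\end{definition}

An episode starts in $s_I$ and is ended after finitely many steps by a fixed rule, e.g., a terminal state or a step limit. It yields a \textbf{state-sequence} $s_0,\dots,s_k$ and a \textbf{reward-sequence} $r_1,\dots,r_k$. The episode \textbf{observes} all prefixes of its state-sequence. A state-sequence is \textbf{attainable} if some episode can observe it.

\begin{definition}[SRM]
A partial SRM $C$ has a finite set of states $Q$, an initial state $q_0$, and finitely many transitions $(p,\varphi,q)$ with $p,q\in Q$. The guard $\varphi$ is a formula of linear real arithmetic over the components of the environment state, and the transition has an output $\sigma(p,\varphi)\in\mathbb{R}$. We require determinism: the guards of two distinct transitions leaving the same state are not jointly satisfiable.\footnote{This is the condition that \cite{krug} states in words and uses in its encoding and its proof. The symbolic formulation there mentions only transitions with distinct targets.} An SRM is a partial SRM in which the guards leaving each state cover all inputs.
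\end{definition}

An input $s$ \textbf{enables} a transition $(p,\varphi,q)$ if $s\models\varphi$. A \textbf{run} of $C$ on $w=s_0,\dots,s_k$ is a sequence of states $u_0=q_0,u_1,\dots,u_k$ in which each $s_{t+1}$ enables a transition from $u_t$ to $u_{t+1}$. There is at most one run. If it exists, $C(w)$ denotes the sequence of outputs of these transitions.

The rewards of the environment are generated by an SRM $C^*$. We call $C$ \textbf{almost surely equivalent} to $C^*$, written $C\simeq C^*$, if $C(w)$ is defined and equals $C^*(w)$ for every attainable $w$.

\section{Learning Symbolic Reward Machines}
In this section, we recall both variants of LSRM from \cite{krug} and then prove their convergence properties.

LSRM maintains a hypothesis $H$, initially one state with one self-loop, and a set $E$ of counterexamples, initially empty. It plays an infinite sequence of episodes. Whenever the rewards of an episode differ from those of $H$, it adds the episode to $E$, infers a new hypothesis, and restarts policy learning. We write $s_{e,0},\dots,s_{e,k_e}$ and $r_{e,1},\dots,r_{e,k_e}$ for the two sequences of $e\in E$. A partial SRM is \textbf{consistent} with $E$ if it maps the first sequence to the second for every $e\in E$.

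To infer a hypothesis, LSRM builds a formula $\varphi_{SRM}$ over the state set $Q=\{q_0,\dots,q_{n-1}\}$ for $n=1,2,\dots$ until the formula is satisfiable. The solver may then return any model.

\subsection{LSRM with Given Formulas}
LSRM-GF draws its guards from a set $\Psi$ of $f$ formulas supplied by the user. We call $\Psi$ \textbf{sufficient} if some partial SRM $T$ with guards in $\Psi$ satisfies $T\simeq C^*$.

\subsubsection{Variables}
Let $p,q\in Q$, $\varphi\in\Psi$, $e\in E$, and $0\leq t\leq k_e$. The encoding has
\begin{itemize}
    \item a Boolean variable $d_{p,\varphi,q}$ for the presence of the transition $(p,\varphi,q)$;
    \item a real variable $o_{p,\varphi}$ for the output $\sigma(p,\varphi)$; and
    \item a Boolean variable $x_{e,t,p}$ for being in state $p$ after $t$ steps of $e$.
\end{itemize}

\subsubsection{Constraints}
The formula $\varphi_{SRM}$ is the conjunction of
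\begin{align}
\varphi_{det} &= \bigwedge_{p}\ \bigwedge_{(\varphi,q)\neq(\varphi',q')} \big(d_{p,\varphi,q}\wedge d_{p,\varphi',q'}\Rightarrow \mathrm{Unsat}(\varphi\wedge\varphi')\big), \label{eq:det}\\
\varphi_{state} &= \bigwedge_{e}\Big(x_{e,0,q_0}\wedge\bigwedge_{t\leq k_e}\Big(\big(\bigvee_{p}x_{e,t,p}\big)\wedge\bigwedge_{p\neq q}\neg(x_{e,t,p}\wedge x_{e,t,q})\Big)\Big), \label{eq:state}\\
\varphi_{trans} &= \bigwedge_{e}\ \bigwedge_{t<k_e}\ \bigwedge_{p,\varphi,q}\big(x_{e,t,p}\wedge d_{p,\varphi,q}\wedge(s_{e,t+1}\models\varphi)\Rightarrow x_{e,t+1,q}\wedge o_{p,\varphi}=r_{e,t+1}\big), \label{eq:trans}\\
\varphi_{used} &= \bigwedge_{e}\ \bigwedge_{t<k_e}\ \bigvee_{p,\varphi,q}\big(x_{e,t,p}\wedge d_{p,\varphi,q}\wedge(s_{e,t+1}\models\varphi)\big). \label{eq:used}
\end{align}
Here, $\mathrm{Unsat}(\varphi\wedge\varphi')$ and $s_{e,t+1}\models\varphi$ are truth values computed in advance.

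\subsubsection{From a Model to an SRM}
Values of $d$ and $o$ describe a set of transitions with outputs, and Constraint~\ref{eq:det} is literally the requirement that these form a partial SRM. LSRM completes this partial SRM: at each state, the inputs that enable no transition receive a self-loop with output zero. The result is the new hypothesis. The added loops depend only on $d$, and they change no existing run.

\subsection{LSRM with Formula Templates}
In LSRM with formula templates (LSRM-FT), each state $p$ has $f$ formulas $\psi^p_0,\dots,\psi^p_{f-1}$ with parameters that the solver chooses. The guards available at $p$ are
\[ \varphi^p_i=\psi^p_i\wedge\bigwedge_{j\neq i}\neg\psi^p_j. \]
Constraints~\ref{eq:state}--\ref{eq:used} range over these guards, so that $s_{e,t+1}\models\varphi$ becomes a condition on the parameters. The guards of a state are pairwise disjoint for all parameter values, and $\varphi_{det}$ now demands only that each of them has at most one target. Thus, values that satisfy $\varphi_{det}$ again describe a partial SRM.

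The search runs through a fixed sequence of sizes $(n,f)$, where $f$ is constant or grows with $n$. We call the templates \textbf{sufficient} if, for one of these sizes, some values of $d$, $o$, and the parameters satisfy $\varphi_{det}$ and describe a partial SRM $T\simeq C^*$. As an example, the box templates of \cite{krug} express products of half-open intervals and their complements. For constant $f$, they are sufficient if each state of $C^*$ has at most $f$ transitions, all with such guards. To see this, give each transition its own template and make the remaining boxes empty. By determinism, each $\varphi^p_i$ is then equivalent to $\psi^p_i$.

\subsection{LSRM Convergence}
We first prove the main theorem. Afterwards, we examine how far its proof extends to templates.

\subsubsection{Convergence with Given Formulas}
The following statement is Theorem~2 of \cite{krug}, together with the additional conclusion that the limit is reached after finitely many updates.

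\begin{theorem}[LSRM-GF convergence]\label{thm:gf}
Let $\Psi$ be sufficient. Then every inference of LSRM-GF terminates, and the hypothesis changes only finitely often. If all attainable state-sequences are observed infinitely often, the last hypothesis is almost surely equivalent to $C^*$.
\end{theorem}

\begin{proof}
Let $T\simeq C^*$ have guards in $\Psi$, let $N$ be its number of states, and let $O$ be the finite set of its outputs. The rewards of every episode are those of $T$. We use the following property, which we prove in Step~5.
\begin{quote}
$(*)$ Values of $d$ and $o$ that satisfy $\varphi_{det}$ extend to a model of $\varphi_{SRM}$ if and only if the partial SRM that they describe is consistent with $E$.
\end{quote}

\emph{Step 1: The size is bounded.}
Since $T$ is always consistent with $E$, property $(*)$ makes $\varphi_{SRM}$ satisfiable for $n=N$. Hence, every inference terminates with $n\leq N$. Again by $(*)$, its result is consistent with $E$.

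\emph{Step 2: There are finitely many error sets.}
The \emph{error set} of a hypothesis $H$ is
\[ \Err(H)=\{w \mid T(w)\text{ is defined and } H(w)\neq T(w)\}. \]
The \emph{mask} of $H$ arises by replacing every output outside $O$ with the symbol $\bot$. Neither the old value nor $\bot$ ever matches an output of $T$, so $H$ and its mask have the same error set. The mask of an inferred hypothesis is determined by $n\leq N$, by $n^2f$ Boolean values, and by $nf$ elements of $O\cup\{\bot\}$. Thus, its error set belongs to a fixed finite family.

\emph{Step 3: No error set occurs twice.}
If $H$ is replaced because of a counterexample with state-sequence $w$, then $w\in\Err(H)$. All later hypotheses are consistent with this counterexample, so $w$ lies in none of their error sets. By Step~2, only finitely many hypotheses are inferred.

\emph{Step 4: The last hypothesis is correct.}
After the last update, no episode is a counterexample. The last hypothesis therefore agrees with $C^*$ on every state-sequence observed from then on. Under the assumption of the theorem, this includes all attainable ones.

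\emph{Step 5: Proof of $(*)$.}
Let the values of $d$ and $o$ describe the partial SRM $C$. Satisfying $\varphi_{state}$ means choosing, for each $e\in E$, states $u_0=q_0,u_1,\dots,u_{k_e}$ and making $x_{e,t,p}$ true exactly for $p=u_t$. Under such a choice, the conjuncts of $\varphi_{used}$ and $\varphi_{trans}$ for $(e,t)$ say, respectively, that
\begin{itemize}
    \item some transition leaving $u_t$ is enabled by $s_{e,t+1}$; and
    \item every such transition ends in $u_{t+1}$ and outputs $r_{e,t+1}$.
\end{itemize}
By determinism, there is at most one such transition. Hence, both statements hold for all $t<k_e$ exactly if $u_0,\dots,u_{k_e}$ is a run of $C$ on $e$ with the recorded rewards. Such runs exist for all $e\in E$ exactly if $C$ is consistent with $E$.\qed
\end{proof}

The count in Step~2 shows that LSRM-GF collects at most $N\,2^{N^2f}(|O|+1)^{Nf}$ counterexamples, independently of the state space and the episode length. Moreover, the proof never refers to the way in which actions are chosen. It thus applies to policy learning with Q-tables and with neural networks alike.

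If the distributions $P(s,a,\cdot)$ are continuous, countably many episodes cannot observe all state-sequences. The finite family from Step~2 handles this case as well. Let $P$ be a Markov kernel on a Borel set $S$. For a Borel set $B$ of state-sequences, let $\mu(B)$ be the probability that an episode with uniformly random actions observes a member of $B$. We call $B$ \textbf{null} if $\mu(B)=0$. An $\epsilon$-greedy policy chooses each action with probability between $\epsilon/|A|$ and $1$. So, if all members of $B$ have $k$ steps, then
\begin{equation}\label{eq:explore}
\epsilon^k\mu(B)\ \leq\ \Pr[\text{the next episode observes a member of }B\mid\text{the past}]\ \leq\ |A|^k\mu(B).
\end{equation}
The sets used below are Borel because the guards define Borel sets.

\begin{corollary}[LSRM-GF convergence for arbitrary distributions]
Let LSRM-GF explore $\epsilon$-greedily with a fixed $\epsilon>0$, and let some partial SRM $T$ with guards in $\Psi$ agree with $C^*$ outside a null set. Then, with probability one, there is a last hypothesis, and it agrees with $C^*$ outside a null set.
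\end{corollary}

\begin{proof}
By the upper bound in \eqref{eq:explore}, the rewards of all episodes are almost surely those of $T$. Steps~1--3 then give a last hypothesis. Next, fix a possible error set $B$ that is not null. For some $k$, its members with $k$ steps form a set that is not null. By the lower bound in \eqref{eq:explore}, infinitely many episodes almost surely observe a member of $B$, and then $B$ is not the error set of the last hypothesis. There are only finitely many sets $B$ to exclude, namely those from Step~2 and that of the initial hypothesis.\qed
\end{proof}

\subsubsection{Convergence with Formula Templates}
Krug and Neider state the same guarantee for LSRM-FT \cite[Theorem~3]{krug}. Here, the sense in which it holds depends on the state space.

\begin{theorem}[LSRM-FT convergence]\label{thm:ft}
Let the templates be sufficient. Then every inference of LSRM-FT terminates, and the following holds.
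\begin{enumerate}
    \item If $S$ is finite and all attainable state-sequences are observed infinitely often, there is a last hypothesis, and it is almost surely equivalent to $C^*$.
    \item Let $S$ be arbitrary, and let the exploration be $\epsilon$-greedy with a fixed $\epsilon>0$. Then, with probability one, for every $w$ with $\mu(\{w\})>0$ there is an episode after which all hypotheses map $w$ to $C^*(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~5 proves $(*)$ for each fixed choice of the parameters. As in Step~1, every inference thus ends no later than at the size of $T$, and its result is consistent with $E$.

For the first claim, let the mask also replace each guard by the subset of $S$ that satisfies it. There are again finitely many masks, and they determine the error sets. Steps~3 and~4 are unchanged.

For the second claim, let $w$ have $k$ steps, and put $c=\epsilon^k\mu(\{w\})>0$. Call an episode \emph{bad} if its hypothesis does not map $w$ to $C^*(w)$. By \eqref{eq:explore}, a bad episode observes $w$ with conditional probability at least $c$. If it does, it is added to $E$, and no later episode is bad. Hence, more than $j$ bad episodes occur with probability at most $(1-c)^j$, which tends to zero. The claim follows because only countably many $w$ have $\mu(\{w\})>0$.\qed
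\end{proof}

The first claim fails for infinite $S$, for the familiar reason that finitely many samples need not determine a threshold.

\begin{example}
Let every episode consist of one step from $s_I=1$ into $D=\{0\}\cup\{-1/k\mid k\geq1\}$, where each point of $D$ has positive probability. Let $C^*$ have one state, with output $1$ on the box $[0,1)$ and output $0$ on its complement. Box templates with $f=2$ are sufficient, and all attainable state-sequences are almost surely observed infinitely often.

Let $K$ be the largest $k$ such that $-1/k$ occurs in $E$, or $K=0$ if there is none. Replacing the box of $C^*$ by $[-1/(K+1),1)$ gives a one-state SRM that is consistent with $E$, so the solver may always return it. This SRM is wrong at the point $-1/(K+1)$. The initial hypothesis has a constant output and is wrong as well. Hence, no hypothesis is ever almost surely equivalent to $C^*$.
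\end{example}

\section{Conclusion}
We gave a short proof of the convergence theorem for LSRM with given formulas. One equivalence verifies the encoding, and masking the outputs reduces convergence to a count of error sets. The count also bounds the number of counterexamples and extends the theorem to continuous distributions. With formula templates, the same proof works on finite state spaces. On infinite ones, the hypotheses almost surely become correct on each state-sequence of positive probability, but none of them has to be correct on all.

\end{document}
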